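# Product Design When Every Desirable Tag Is Attainable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das, Das and Hristidis train one Naive Bayes classifier per tag on $n$ existing products, and look for a new product that attracts as many of $z$ desirable tags as possible. Their polynomial-time algorithm guarantees only a constant number of tags, however good the optimum is. We ask how many tags can be secured when there exists an *ideal* product, one predicted to receive all $z$ of them. For Boolean attributes the answer is $\Theta(z/\log\log n)$ unless P = NP. When the ideal product receives every tag with probability near 1, the best loss factor lies asymptotically between $\ln\ln n$ and $\log_2\ln n$. For unrestricted categorical attributes it rises to $(\log n)^{1-o(1)}$. The same methods show that, for a feasible 0/1 program with integer coefficients bounded by $W$, the fraction of inequalities that can be satisfied in polynomial time is $\Theta(1/\log W)$.

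**Keywords:** tag maximization, naive Bayes, approximation algorithms, perfect completeness

## 1. Introduction

**Motivation:** In the Tag Maximization problem of Das, Das and Hristidis [1], a designer names some desirable tags and asks which attribute values will attract the most of them. The tags are meant to describe one audience, such as `lightweight` and `powerful` for professionals. A designer who names them together presumably believes that one product could earn them all.

The guarantees in [1] gain nothing from this belief. The exact algorithm may take exponential time. The approximation algorithm PA achieves about a $z'/z$ fraction of the optimum for a constant $z'$, which is $O(1)$ tags even when all $z$ are attainable.

**Ideal Product Problem:** Suppose that the designer is right, and some unknown product is predicted to receive every desirable tag. How many tags can an efficient algorithm attract? We show that it can attract a fraction governed by the *size of the training set*, whatever the numbers of tags and attributes. We also determine this fraction up to a constant factor.

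**Novelty, Technical Challenges and Approaches:** We know of no earlier treatment of this question. Convex programming finds a fractional product that pleases every classifier. Rounding its attributes independently loses a factor $O(\log n)$, and we show that this is nearly optimal for categorical data. Boolean data allow an exponentially smaller loss. Write every fractional attribute in binary, and let the $s$-th digits form the $s$-th candidate product. A tag that rejects the first $\log_2\ln n+O(1)$ candidates must favor the fractional remainder so strongly that independent rounding of the remainder succeeds.

The lower bound is harder. Reductions built on conflicts between tags do not apply, since the intended product must win every tag. We first build tests that the intended product rarely fails. We then add a *waiver* that excuses each of its failures, although no product can invoke it on more than about a $1/\ln\ln n$ fraction of the tests. Finally, we show that all the resulting classifiers arise from one training set of polynomial size.

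**Summary of Contributions:**

- For Boolean attributes, we attract $\Omega(z/\log\log n)$ tags in polynomial time whenever an ideal product exists. More generally, we compete with the best geometric mean of the tag probabilities on every instance (Theorem 2).
- Attracting more than $(1+\epsilon)z/\ln\ln n$ tags is NP-hard. The loss becomes a power of $\log n$ if attributes are categorical, or if the best product may miss a vanishing fraction of the tags (Theorem 1).
- We obtain corresponding upper and lower bounds for feasible 0/1 programs (Theorem 3).

## 2. Problem Framework

The training set has $n$ products, attributes $A_1,\dots,A_m$ with domains $D_i$ of size at most $n$, and desirable tags $T_1,\dots,T_z$. We write $T_j'$ for the absence of $T_j$. Suppose that $n_j$ products carry $T_j$, where $0<n_j<n$, and that $c$ of these have $A_i=a$. With add-one smoothing, a case of the smoothing used in [1],

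$$\Pr(T_j)=\frac{n_j}{n},\qquad \Pr(a\mid T_j)=\frac{c+1}{n_j+|D_i|},$$

and likewise for $T_j'$. A product $o=(a_1,\dots,a_m)$ receives $T_j$ with probability $\Pr(T_j\mid o)=\sigma(\ell_j(o))$, where $\sigma(u)=1/(1+e^{-u})$ and

$$\ell_j(o)=\ln\frac{\Pr(T_j)}{\Pr(T_j')}+\sum_{i=1}^m\ln\frac{\Pr(a_i\mid T_j)}{\Pr(a_i\mid T_j')}.$$

The probabilities in the sum lie in $[1/(2n),1]$. Changing one attribute therefore changes $\ell_j$ by at most

$$\Delta=2\ln(2n).$$

The *score* of $o$ is its expected number of desirable tags, $\sum_j\Pr(T_j\mid o)$. We call $o$ *ideal* if $\Pr(T_j\mid o)\ge 1/2$ for every $j$.

**Example 1.** In the running example of [1], the product 1110 receives the two tags with probabilities 0.89 and 0.88. It is ideal and has score 1.77. □

**IDEAL PRODUCT PROBLEM:** *Given a training set and desirable tags for which an ideal product exists, design a product with as high a score as possible.*

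We also use the benchmark

$$\mathrm{GM}=\max_o\Big(\prod_{j=1}^z\Pr(T_j\mid o)\Big)^{1/z},$$

which is at least $1/2$ when an ideal product exists. We write $[K]=\{1,\dots,K\}$, and $\mathbf 1[\cdot]$ for an indicator.

## 3. Complexity Analysis

**Theorem 1.** *Fix $0<\epsilon<1$. In each part, it is NP-hard to distinguish case (a) from case (b).*

1. *Boolean attributes: (a) some product receives every tag with probability at least $1-1/\ln n$; (b) every score is at most $(1+\epsilon)z/\ln\ln n$.*
2. *Categorical attributes: (a) as in Part 1; (b) every score is at most $z/(\ln n)^{1-\epsilon}$.*
3. *Boolean attributes: (a) some score is at least $(1-(\ln n)^{-1/5})z$; (b) every score is at most $(\ln n)^{-1/5}z$.*

The proof uses three lemmas.

### 3.1 Building the Training Set

**Lemma 1.** *Let every domain $D_i$ contain a value $0$, and put $M=\sum_i|D_i|$. For $j\in[z]$, let $F_j(o)=\sum_i w_{ji}(a_i)$, where the weights are rational, $|w_{ji}(a)|\le W$ and $w_{ji}(0)=0$. Let $1\le\theta\le W$ and $\gamma\ge2$ be integers. In time polynomial in the input size and $\gamma^W$, one can build a training set with $n\le(M\gamma^W)^{O(1)}$ such that, for all $j$ and $o$,*

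$$\big|\ell_j(o)-(2F_j(o)-2\theta+1)\ln\gamma\big|\le1.$$

*In particular, $\Pr(T_j\mid o)\ge1-3/\gamma$ if $F_j(o)\ge\theta$, and $\Pr(T_j\mid o)\le3/\gamma$ if $F_j(o)\le\theta-1$.*

*Proof:* Put

$$s=100M\gamma^{4W},\qquad n_+=100M^2s,\qquad n_-=\gamma^{2\theta-1}n_+,\qquad n=n_++n_-.$$

For each attribute $i$ and value $a\ne0$, create a block of $s$ products with $A_i=a$ and all other attributes 0. The blocks contain at most $Ms$ products. The remaining products have all attributes 0.

Fix a tag $j$. For block $(i,a)$, let $\beta=\gamma^{2w_{ji}(a)-2\theta+1}$. Give $T_j$ to $c$ products of the block, where $|c-s\beta/(1+\beta)|\le1$. Then give $T_j$ to enough all-zero products to make its total count $n_+$. Its prior log-odds are exactly $-(2\theta-1)\ln\gamma$.

For $a\ne0$,

$$\frac{\Pr(a\mid T_j)}{\Pr(a\mid T_j')}=\frac{c+1}{s-c+1}\cdot\frac{n_-+|D_i|}{n_++|D_i|}.$$

Since $\gamma^{-4W}\le\beta\le\gamma^{4W}$, both $s\beta/(1+\beta)$ and $s/(1+\beta)$ are at least $50M$. The four terms on the right thus equal $s\beta/(1+\beta)$, $s/(1+\beta)$, $n_-$ and $n_+$ up to relative error $1/(25M)$. So the logarithm of the ratio is within $1/M$ of $\ln(\beta n_-/n_+)=2w_{ji}(a)\ln\gamma$.

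For $a=0$, both probabilities lie in $[1-1/(50M),1]$, and the same estimate holds. Summing over the $m\le M$ attributes proves the claim. □

### 3.2 Tests That Rarely Fail

A Label Cover instance consists of a bipartite multigraph, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(v,u)$. A labeling satisfies $e$ if $\pi_e$ sends the label of the left vertex $v$ to that of the right vertex $u$. The *value* is the largest fraction of edges that one labeling satisfies. The size $N$ bounds both the number of edges and $|\Sigma|$.

Dinur and Steurer [2, Corollary 1.4] prove that, for every constant $c$, it is NP-hard to distinguish value 1 from value at most $(\log N)^{-c}$. (Edge weights and partial maps can be removed at an additive cost of $O(1/N)$: take polynomially many copies of each edge, and send undefined labels to a symbol private to the copy.)

**Seeds:** Fix an integer $J$ and a power of two $K\le J$. A random *seed* $\omega$ specifies:

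- the right endpoint $u$ of a uniformly random edge;
- edges $e_1,\dots,e_J$ at $u$ that, given $u$, are pairwise independent and take each value with probability at most $2/\deg u$;
- an independent function $h:\Sigma\to[K]$ whose values are uniform and pairwise independent.

A uniform choice among $\mathrm{poly}(N,J)$ seeds suffices. Embed $[J]$ and $\Sigma$ in the smallest field of characteristic two with at least $\max(N,J)$ elements. Apply two independent random affine functions. Then map the field as evenly as possible onto the edges at $u$ and onto $[K]$, respectively. We write $v_i$ for the left endpoint of $e_i$, and $\pi_i$ for its map.

Suppose that each left vertex has a set $X_v\subseteq\Sigma$. For $e=(v,u)$, let $\mu_e$ be the distribution of $\pi_e(a)$ for uniform $a\in X_v$, with $\mu_e=0$ if $X_v$ is empty. Put $\Gamma=\sum_{i\ne i'}\langle\mu_{e_i},\mu_{e_{i'}}\rangle$. If the value is at most $\delta$, then

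$$\mathbb E_\omega\,\Gamma\le4J^2\delta.\tag{1}$$

To see this, label each $v$ by a uniform element of $X_v$. Label each $u$ by a fresh sample from $\mu_{e'}$, for a uniform edge $e'$ at $u$. Use arbitrary labels when the sets are empty. The expected satisfied fraction is at least $\mathbb E\langle\mu_e,\mu_{e'}\rangle$, where $e,e'$ are independent uniform edges at the random vertex $u$. This expectation is therefore at most $\delta$, and each term of $\Gamma$ has expectation at most four times as large.

**Tests:** Now let $J=Q^2K$ for an integer $Q\ge2$. Introduce Boolean attributes $x_{v,a}$, and let $X_v=\{a:x_{v,a}=1\}$. For nonempty $S\subseteq[K]$, put $J_S=\lceil J/|S|\rceil$. For $r\in[J_S]$, define

$$B_{\omega,S,r}(x)=|X_{v_r}|-\sum_{i=1}^{J_S}\big|\{a\in X_{v_i}:h(\pi_i(a))\in S\}\big|.$$

This is a linear form in $x$ with integer coefficients in $[-J,1]$.

**Lemma 2.**

1. *Suppose that a labeling satisfies every edge, and each $X_v$ contains just the label of $v$. Let $t_\omega$ be the image under $h$ of the label of $u$. Then $B_{\omega,S,r}(x)=1-J_S\mathbf 1[t_\omega\in S]$.*
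2. *If the value is at most $\delta$, then for every $x$ and $S$, and uniform $r\in[J_S]$,*
$$\Pr_{\omega,r}[B_{\omega,S,r}(x)>0]\le5/Q+4J^2\delta.$$

*Proof of Part 1:* Every $\pi_i$ sends the label of $v_i$ to the label of $u$.

*Proof of Part 2:* Put $\alpha=|S|/K$, and fix $u,e_1,\dots,e_J$. Order $[J_S]$ by decreasing $|X_{v_i}|$, breaking ties by index, and let $\rho$ be the rank of $r$. Since $J_S\ge Q^2/\alpha$, we have $\rho\alpha<Q$ with probability at most $1/Q$.

Fix $r$ with $\rho\alpha\ge Q$. If $X_{v_r}$ is empty, the form is not positive. Otherwise let $\mu$ be the sum of $\mu_{e_i}$ over the first $\rho$ indices in the order, and put

$$Y=\sum_{b\in\Sigma}\mu(b)\,\mathbf 1[h(b)\in S].$$

The first $\rho$ sets are at least as large as $X_{v_r}$, so $B_{\omega,S,r}(x)\le|X_{v_r}|(1-Y)$. Over the choice of $h$,

$$\mathbb EY=\rho\alpha\ge2,\qquad \operatorname{Var}Y\le\alpha\|\mu\|_2^2\le\alpha(\rho+\Gamma).$$

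Chebyshev's inequality gives

$$\Pr[Y<1]\le\frac{4\alpha(\rho+\Gamma)}{(\rho\alpha)^2}\le\frac4Q+\Gamma.$$

Now average and apply (1). □

### 3.3 The Waiver

The intended product fails exactly when $t_\omega\in S$. We therefore want a linear form that is positive on these occasions, is zero on the others, and cannot be made positive often. Introduce a Boolean attribute $y_R$ for every nonempty $R\subseteq[K]$, and define

$$G_S(y)=y_S-\sum_{\emptyset\ne R\subsetneq S}\frac{y_R}{|R|\binom{|S|}{|R|}}.$$

Assume $Q\le K$, and let $H=\sum_{s=Q}^K1/s$. Let $\nu$ be the distribution that picks a size $s\in\{Q,\dots,K\}$ with probability $1/(sH)$, and then a uniform set of that size.

**Lemma 3.**

1. *If $y_R=\mathbf 1[t\in R]$ for all $R$, then $G_S(y)=\mathbf 1[t\in S]/|S|$.*
2. *For every Boolean $y$, we have $\Pr_{S\sim\nu}[G_S(y)>0]\le(1+1/Q)/H$.*

*Proof of Part 1:* If $t\notin S$, all terms vanish. If $t\in S$, a fraction $s/|S|$ of the $s$-subsets of $S$ contain $t$. Each size $s=1,\dots,|S|-1$ then contributes $1/|S|$ to the sum.

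*Proof of Part 2:* Form a random chain $[K]=S_K\supset\dots\supset S_1$ by deleting one uniform element at a time. We must show that

$$U=\sum_{s=Q}^K\frac1s\,\mathbf 1[G_{S_s}(y)>0]$$

has expectation at most $1+1/Q$. If $U\neq0$, let $\tau$ be the largest $s\ge Q$ with $G_{S_s}(y)>0$. Since $G_S(y)>0$ forces $y_S=1$,

$$U\le\frac1Q+\sum_{s<\tau}\frac{y_{S_s}}s.$$

The index $\tau$ is a stopping time for the deletion process. Given $\tau$ and $S_K,\dots,S_\tau$, each later $S_s$ is thus a uniform $s$-subset of $S_\tau$. The last sum has conditional expectation $y_{S_\tau}-G_{S_\tau}(y)$, which is less than 1. □

### 3.4 Proof of Theorem 1

Put $\lambda=\ln N$, and start from Label Cover with value 1 or at most $\delta=\lambda^{-3}$. We may assume that $N$ is large. Each part applies Lemma 1 with $\gamma=\lceil\lambda^2\rceil$ and $W=O(\lambda/\ln\lambda)$ to polynomially many attributes and tags. The reduction therefore takes polynomial time, $\ln n=O(\lambda)$, and $3/\gamma\le1/\ln n$.

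*Proof of Part 1:* Take $Q=\lceil\ln^2\lambda\rceil$, and let $K$ be the largest power of two not exceeding $\lambda/\ln^5\lambda$. Then

$$J=O(\lambda/\ln\lambda),\qquad 2^K\le N,\qquad H=(1-o(1))\ln\lambda.$$

Give each seed its own waiver attributes $y^\omega$. For $|S|\ge Q$ and $r\in[J_S]$, define

$$F_{\omega,S,r}=B_{\omega,S,r}(x)+J_S|S|\,G_S(y^\omega).$$

Its coefficients are bounded by $W=2J$. Create $\lceil Z\nu(S)/J_S\rceil$ tags with this form, where $Z=Q2^KJ$, and use $\theta=1$.

If the value is 1, choose $x$ as in Lemma 2 and put $y_R^\omega=\mathbf 1[t_\omega\in R]$. By Lemmas 2 and 3, every form equals 1. This gives case (a).

Suppose that the value is at most $\delta$, and fix any product. A form can be positive only if its $B$ term or its $G$ term is positive. Each seed has the same number of tags, at least $Z$, and rounding up the multiplicities adds at most $2^KJ=Z/Q$ of them. By Lemmas 1–3, the score divided by $z$ is at most

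$$\frac{1+1/Q}{H}+\frac6Q+4J^2\delta+\frac3\gamma=\frac{1+o(1)}{\ln\lambda}.$$

Since $\ln\ln n\le\ln\lambda+O(1)$, this gives case (b).

*Proof of Part 2:* Fix an integer $d$ with $1/(d+1)<\epsilon$. Let $\kappa$ be the largest power of two with $\kappa^{d+1}\le\lambda/\ln\lambda$. Use seeds with $K=\kappa^d$ and $J=\kappa^{d+1}$, and with $d$ independent functions $h_1,\dots,h_d$ in place of $h$.

The attributes are $x_v\in\Sigma\cup\{0\}$, where $0\notin\Sigma$, and $y_{\omega,c}\in[K]\cup\{0\}$ for $c\in[d]$. For each seed and each $t\in[K]$, create one tag with

$$F_{\omega,t}=\big|\{i\in[J]:x_{v_i}\ne0\text{ and }h_c(\pi_i(x_{v_i}))\ne t\text{ for all }c\}\big|+J\,\big|\{c:y_{\omega,c}=t\}\big|.$$

These functions are integer-valued. Use $\theta=W=J$.

Given a labeling that satisfies every edge, let $x_v$ be the label of $v$, and let $y_{\omega,c}$ be the image under $h_c$ of the label of $u$. Every form is then at least $J$, which gives case (a).

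Suppose that the value is at most $\delta$. Fix a product, and choose $(\omega,t)$ uniformly. The event $F_{\omega,t}\ge J$ requires one of the following.

- Some $y_{\omega,c}$ equals $t$. This has probability at most $d/K$.
- All $x_{v_i}$ are nonzero, and two of the labels $\pi_i(x_{v_i})$ coincide. By (1) with $X_v=\{x_v\}\setminus\{0\}$, this has probability at most $4J^2\delta$.
- All $x_{v_i}$ are nonzero, these $J$ labels are distinct, and no $h_c$ sends any of them to $t$. For each $c$, the number sent to $t$ has mean $\kappa$ and variance at most $\kappa$. By Chebyshev's inequality and independence, this has probability at most $\kappa^{-d}=1/K$.

The score is thus at most $z\lambda^{-d/(d+1)+o(1)}$, which gives case (b).

*Proof of Part 3:* Let $K=Q$ be the largest power of two not exceeding $\lambda^{1/4}$. Create one tag for each form $B_{\omega,\{t\},r}$, with $W=J=K^3$ and $\theta=1$. If the value is 1, the intended product makes a $1-1/K$ fraction of the forms equal to 1. Its score is $(1-O(\lambda^{-1/4}))z$. Otherwise, Lemmas 1 and 2 bound every score by $O(\lambda^{-1/4})z$. □

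## 4. Approximation Algorithm

### 4.1 DR: Digit Rounding Algorithm

A *blend* $p$ assigns a probability distribution to each attribute. For Boolean attributes, it is a point of $[0,1]^m$. We extend each $\ell_j$ to blends by taking expectations, which makes it affine. Put

$$\Phi(p)=\frac1z\sum_{j=1}^z\ln\sigma(\ell_j(p)).$$

Every product is a blend, so $\max\Phi\ge\ln\mathrm{GM}$.

The function $\ln\sigma$ is concave and 1-Lipschitz. For $0<\eta\le1$, convex programming followed by rounding to a grid therefore finds a blend within $\eta$ of $\max\Phi$. Its entries can be taken to be multiples of $2^{-b}$, where $2^b\ge m$ is polynomial in the input size and $1/\eta$.

For a blend $p$ on this grid, we can list a multiset $\mathcal R(p)$ of $2^{4b}$ products whose uniformly random member has 4-wise independent attributes with marginals $p$. To do so, evaluate all polynomials of degree at most three over $\mathbb F_{2^b}$ at $m$ distinct points, and map field elements to attribute values in the required proportions.

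**Algorithm 1: DR (Naive Bayes probabilities, accuracy $\eta$), for Boolean attributes**

1. Find a grid blend $p^{(0)}=p$ with $\Phi(p)\ge\max\Phi-\eta$.
2. Set $L=\lceil\log_2(\Delta/\eta)\rceil$.
3. For $s=1,\dots,L$, set $o^s_i=\mathbf 1[p_i^{(s-1)}\ge1/2]$ for every $i$, and set $p^{(s)}=2p^{(s-1)}-o^s$.
4. Return the highest-scoring product among $o^1,\dots,o^L$ and the members of $\mathcal R(p^{(L)})$.

Every $p^{(s)}$ is a grid blend, and

$$p=\sum_{s=1}^L2^{-s}o^s+2^{-L}p^{(L)}.\tag{2}$$

**Example 2.** Let $p=(5/8,1/4,3/4)$ and $L=3$. The digit products are 101, 011 and 100, and the remainder is 000. The blend is their average with weights $1/2,1/4,1/8,1/8$. Every classifier therefore rates one of these four products at least as highly as the blend. □

**Theorem 2.** *DR runs in time polynomial in the input size and $1/\eta$, and has the following properties.*

1. *Let $p\in[0,1]^m$ be any grid blend, and let $\ell$ be any affine function whose linear coefficients are at most $\Delta$ in absolute value. Then $\ell(o)\ge\ell(p)-\eta$ holds either for some digit product $o^s$, or for at least $1/16$ of the members of $\mathcal R(p^{(L)})$.*
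2. *The returned score is at least $e^{-2\eta}z\,\mathrm{GM}/(L+16)$. For $\eta=1/\lceil\ln\ln n\rceil$, this is*
$$(1-o(1))\,\frac{z\,\mathrm{GM}}{\log_2\ln n}.$$
3. *For categorical attributes, let $p$ be the blend of Step 1. The best member of $\mathcal R(p)$ scores at least $e^{-2\eta}\eta\,z\,\mathrm{GM}/(16\Delta)$. For $\eta=1$, this is $\Omega(z\,\mathrm{GM}/\log n)$.*

We use a standard fourth-moment estimate [3, 4], and include its proof.

**Lemma 4.** *Let $Y$ have mean zero and variance $V$.*

1. *If $\mathbb EY^4\le CV^2$ with $C\ge1$, then $\Pr[Y\ge0]\ge1/(4C)$.*
2. *If $Y$ is a sum of 4-wise independent mean-zero variables, each bounded by $\Delta$ in absolute value, then $\Pr[Y\ge-t]\ge t/(16\Delta)$ for $0<t\le\Delta$.*

*Proof:* Assume $V>0$. Hölder's inequality gives $(\mathbb E|Y|)^2\ge V^3/\mathbb EY^4\ge V/C$. Also,

$$\mathbb E|Y|=2\,\mathbb E\max(Y,0)\le2\sqrt{V\Pr[Y\ge0]}.$$

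These two bounds prove the first claim.

For the second, expansion gives $\mathbb EY^4\le3V^2+\Delta^2V$. If $V\ge t\Delta$, apply the first claim with $C=4\Delta/t$. Otherwise, Cantelli's inequality gives $\Pr[Y\ge-t]\ge t^2/(V+t^2)\ge t/(2\Delta)$. □

We now prove Theorem 2. The running time follows from the construction, since scores are rational and can be compared exactly.

*Proof of Part 1:* Suppose that every digit product fails. Applying $\ell$ to the convex combination (2) gives

$$\ell(p)\le(1-2^{-L})(\ell(p)-\eta)+2^{-L}\ell(p^{(L)}).$$

Hence

$$\ell(p^{(L)})\ge\ell(p)-\eta+2^L\eta\ge\ell(p)-\eta+\Delta.$$

Apply Lemma 4 with $t=\Delta$ to $Y=\ell(o)-\ell(p^{(L)})$, where $o$ is uniform in $\mathcal R(p^{(L)})$.

*Proof of Part 2:* Choose each digit product with probability $1/(L+16)$. With the remaining probability $16/(L+16)$, choose a uniform member of $\mathcal R(p^{(L)})$. By Part 1, each tag satisfies $\ell_j(o)\ge\ell_j(p)-\eta$ with probability at least $1/(L+16)$.

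Since $\sigma(u-\eta)\ge e^{-\eta}\sigma(u)$, the expected score is at least

$$\frac{e^{-\eta}}{L+16}\sum_j\sigma(\ell_j(p))\ge\frac{e^{-\eta}}{L+16}\,z\,e^{\Phi(p)}\ge\frac{e^{-2\eta}z\,\mathrm{GM}}{L+16}.$$

The first inequality is that of the arithmetic and geometric means. The best candidate scores at least this expectation.

*Proof of Part 3:* By Lemma 4 with $t=\eta$, a uniform member of $\mathcal R(p)$ satisfies $\ell_j(o)\ge\ell_j(p)-\eta$ with probability at least $\eta/(16\Delta)$. Conclude as in Part 2. □

Theorems 1 and 2 together answer our question.

**Corollary.** *Unless P = NP, the best polynomial-time guarantee for the Ideal Product Problem, as a fraction of $z$ depending on $n$, is $\Theta(1/\log\log n)$ for Boolean attributes and $(\log n)^{-1+o(1)}$ for categorical attributes.*

### 4.2 Tightness and Extensions

Measured against the blend, even the leading constant of DR is optimal.

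**Example 3.** Take $d$ Boolean attributes and $d$ tags, with

$$F_j(x)=2^d\Big(x_j-\sum_{i>j}x_i\Big).$$

Apply Lemma 1 with $W=2^d$, $\theta=1$ and $\gamma=d^2$, so that $\log_2\ln n\le(1+o(1))d$. The blend $p_i=2^{-i}$ has $F_j(p)=1$ for every $j$. The estimate in Lemma 1 extends to blends by averaging, so $e^{\Phi(p)}\ge1-3/d^2$.

For a product, $F_j(x)$ is positive only when $j$ is the position of its last 1. Every score is therefore at most $1+3/d$. □

**Extending from Top-1 to a Line of $k$ Products:** Suppose that an ideal Boolean product exists. Linear programming then finds a grid blend with $\ell_j(p)\ge-\eta$ for all $j$. Call a tag *served* by $o$ if $\ell_j(o)\ge-2\eta$, which implies $\Pr(T_j\mid o)\ge(1-\eta)/2$.

Take the digit products, and add members of $\mathcal R(p^{(L)})$ greedily. By Part 1 of Theorem 2, each addition serves at least $1/16$ of the tags not yet served. Thus $k=\log_2\ln n+O(\log(2/\eta))$ products serve all but an $\eta$ fraction of the tags. For $\eta\le1/2$, any such line has a member of score $\Omega(z/k)$. By Theorem 1, a polynomial-time algorithm needs $k=\Omega(\log\log n)$ unless P = NP.

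**Small Domains:** Suppose that every domain has at most $q$ values. Let $o^s$ take the most likely value of each attribute, and write $p^{(s-1)}=\frac1q o^s+(1-\frac1q)p^{(s)}$. The proof of Theorem 2 applies with $(1-1/q)^L$ in place of $2^{-L}$. Taking $L=\lceil q\ln(\Delta/\eta)\rceil$ and rounding $p^{(L)}$ independently at random gives expected score $\Omega(z\,\mathrm{GM}/(q\log\log n))$.

## 5. Application to 0/1 Programs

The same question can be asked with hard thresholds in place of classifiers.

**Theorem 3.** *Consider systems of linear inequalities in $m\ge2$ variables that have a 0/1 solution. Fix $0<\epsilon<1$.*

1. *If the coefficients are integers of absolute value at most $W$, one can satisfy a fraction $1/(\lceil\log_2W\rceil+17)$ of the inequalities in time polynomial in the input size and $W$.*
2. *For arbitrary rational coefficients, a randomized polynomial-time algorithm satisfies an expected fraction of at least $1/(\lceil\log_{3/2}m\rceil+12)$.*
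3. *For every sufficiently large constant $W$, it is NP-hard to satisfy a fraction $(2+\epsilon)/\log_2W$ in the setting of Part 1. With no bound on the coefficients, a polynomial-time guarantee of $1/(\log m)^{1-\epsilon}$ would put NP in quasi-polynomial time (randomized, if the algorithm is).*

*Proof of Part 1:* We may assume that the right-hand sides are integers. Solve the linear relaxation, and round its solution to a grid blend so that each left-hand side changes by less than $1/2$. Apply Part 1 of Theorem 2 with $\Delta=W$ and $\eta=1/2$. A 0/1 point that comes within less than 1 of satisfying an inequality satisfies it. Now average over the candidates as before.

*Proof of Part 2:* While the relaxation is infeasible with $x_i=c$ for some free variable $x_i$ and $c\in\{0,1\}$, fix $x_i=1-c$. This preserves all 0/1 solutions. If no variable stays free, we are done. Otherwise, average one relaxed solution for each free variable and each value. The result $p^{(0)}$ is feasible, and its free coordinates lie in $[1/(2m),1-1/(2m)]$.

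Let $o^s$ be a 0/1 point nearest to $p^{(s-1)}$, and write $p^{(s-1)}=\frac13o^s+\frac23p^{(s)}$. Fixed coordinates do not move. A coordinate at distance $\xi$ from $\{0,1\}$ moves to distance at least $\min(3\xi/2,1/4)$. After $L=\lceil\log_{3/2}m\rceil$ steps, all free coordinates lie in $[1/4,3/4]$.

An inequality violated by every $o^s$ must hold at $p^{(L)}$. A centered Bernoulli variable with parameter in $[1/4,3/4]$ has fourth moment at most three times its squared variance. So does every linear combination of independent such variables. By Lemma 4, independent rounding of $p^{(L)}$ satisfies the inequality with probability at least $1/12$. Output this rounding with probability $12/(L+12)$, and each $o^s$ with probability $1/(L+12)$.

*Proof of Part 3:* We replace the waiver by one with integer coefficients. Let $K=2^d$, let $S$ and $R$ range over the dyadic intervals of $[K]$, and put

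$$G'_S(y)=|S|y_S-\sum_{R\subsetneq S}|R|y_R.$$

If $y_R=\mathbf 1[t\in R]$ for all $R$, then $G'_S(y)=\mathbf 1[t\in S]$. For any Boolean $y$, the intervals with $G'_S(y)>0$ have total length less than $2K$. Indeed, the maximal ones are disjoint. Those strictly inside a maximal $S$ have $y_R=1$, and hence have total length less than $|S|$.

For every $\omega$, $S$ and $r\in[J_S]$, take $|S|^2$ copies of

$$B_{\omega,S,r}(x)+J_SG'_S(y^\omega)\ge1.$$

The coefficients are integers bounded by $J=Q^2K$. If the Label Cover value is 1, the system is satisfiable. For each seed, $S$ accounts for $J|S|$ inequalities, and the dyadic intervals have total length $(d+1)K$. If the value is at most $\delta$, Lemma 2 therefore bounds the satisfiable fraction by

$$\frac2{d+1}+\frac5Q+4J^2\delta.\tag{3}$$

For constant $W$, take $Q=\lceil\log_2^2W\rceil$, $\delta=W^{-3}$, and the largest power of two $K$ with $Q^2K\le W$. Then (3) is $(2+o(1))/\log_2W$ as $W$ grows.

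For the last claim, the PCP theorem and parallel repetition [2, Theorem 1.1] reduce a formula of size $N_0$ to Label Cover of size $N_0^{O(t)}$ with $\delta=2^{-\Theta(t)}$. Let $K=Q$ be the largest power of two with $K^7\delta\le1$. Then (3) is $O(1/t)$, while $\log m=O(t\log N_0)$. Take $t=\lceil\log N_0\rceil^c$ for an integer $c>1/\epsilon$. □

## 6. Related Work

**Product design:** Das, Das and Hristidis [1] introduced Tag Maximization, together with its NP-completeness and an approximation scheme for a constant number of tags. The closest later work is that of Akçakuş and Mišić [5], who maximize a sum of logistic purchase probabilities. They also use the geometric mean as a surrogate, an idea they credit to Kohli et al. They optimize it by mixed-integer convex programming, and their guarantee depends on the ratio of the extreme purchase probabilities. Theorem 2 competes with that surrogate in polynomial time.

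**Linear threshold constraints:** Without a feasibility promise, maximizing the number of satisfied inequalities in 0/1 variables is as hard to approximate as Independent Set [6]. Cheraghchi et al. [7] study majority-like predicates. Proença, Encz and Mastrolilli [8] treat nearly satisfiable Majority-closed inequalities of unbounded arity, for which feasibility is easy to decide. Theorem 3 places no restriction on the arity or the structure of the inequalities.

**Techniques:** Binary expansions are a classical rounding tool in discrepancy theory [9], where the digits are eliminated one at a time. Here each digit vector is itself a candidate. Lemma 4 follows [3, 4] and is related to Feige's small-deviation inequality [10]. Part 3 of Theorem 2 is a direct application of these known estimates.

Håstad et al. [11] combine one linear-programming solution per variable and separate coordinates by scale, in order to color hypergraphs. Part 2 of Theorem 3 is in the same spirit. Encoding labels by indicator variables in linear systems goes back to Arora et al. [12], and (1) is a form of the collision bound in [2]. Bafna and Vyas [13] remove completeness error from PCPs using threshold circuits. The waiver has a similar purpose, but must keep each test a single linear inequality.

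## 7. Conclusions

When all desirable tags can be had together, an efficient designer with Boolean attributes can secure a $\Theta(1/\log\log n)$ fraction of them, and no more unless P = NP. The loss grows exponentially if attributes have large domains or if the best product is only nearly ideal. These are asymptotic worst-case results, and we have not evaluated DR experimentally.

Two questions remain open. For a product that receives every tag with probability near 1, our bounds $\ln\ln n$ and $\log_2\ln n$ differ by a factor $1/\ln2\approx1.44$. Example 3 shows that improving the upper bound requires a benchmark stronger than the best blend. We have also not determined the exact dependence on the domain size $q$.
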